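# On the faithfulness of the persistence pseudo-metric between group equivariant non-expansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergomi, Frosini, Giorgi and Quercioli compare two group equivariant non-expansive operators (GENEOs) through the persistence diagrams of their outputs, and discard one of them when the diagrams are close. The resulting pseudo-metric $\Delta$ is a lower bound for the operator distance $D$. We ask whether it also controls $D$ from above, and answer for all linear operators on planar images. If the operators commute with all rigid motions, then $D\le C\Delta\log(e/\Delta)$ with an absolute constant $C$. Moreover, $\Delta$ and $D$ give the same length to every path of such operators. If they are only required to commute with translations and a finite group of rotations and reflections, no uniform bound exists. Two operators can then be almost at maximal distance while producing almost the same diagrams on every image.

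## 1. Introduction

A learning system that generates many filters has to decide which of them are redundant. In the theory of GENEOs proposed in [1], this decision is topological. Two operators are applied to the same images, and the largest bottleneck distance between the resulting persistence diagrams is recorded. This pseudo-metric, called $\Delta_{\mathrm{GENEO}}$ in [1], stands in for the distances $D_{\mathrm{GENEO}}$ and $D_{\mathrm{GENEO,H}}$, and a sampled version of it is used to prune families of radial convolutions.

The stability theorem shows that operators with distant diagrams are distant. Pruning relies on the converse, which is not addressed in [1]. *If two filters give almost the same persistence diagrams on every image, are they almost the same filter?*

For linear filters on the plane, we show that the answer is decided by the equivariance group. When the group contains all rigid motions, there is an inverse bound which is linear up to a logarithm. It requires no assumption on the size, sign or smoothness of the kernels, and the logarithm disappears when lengths of paths are compared. When the group has a finite point group, there is no uniform inverse bound of any kind.

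The closest results in topological data analysis compare data rather than operators. Persistence and GENEOs together recover the natural pseudo-distance [1, 2]. Solomon and Bendich [3] prove that the diagrams of all convolutions generically determine a digital image. The structure of spaces of GENEOs is studied in [4, 5]. We know of no earlier inverse bound for $\Delta_{\mathrm{GENEO}}$.

The nearest precedent lies in statistics. Torgersen [6] described Le Cam's deficiency between translation experiments by approximate convolution factorisations. He also proved that convergence in Le Cam's distance is equivalent to strong convergence up to a shift. Our Proposition A.1 adapts his factorisation criterion. To obtain a uniform rate, we prove that consecutive convolution powers of any radial probability measure differ by $O(1/n)$ in total variation. This is known as the Ritt property, and it has been established for other classes of measures in [7, 8]. Bounds of this order with absolute constants are known for symmetric laws in the weaker Kolmogorov distance; see [9, (16)]. The idea of comparing the length metrics of a persistence distance and a stronger distance was used for Reeb graphs in [10].

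Sections 2–4 fix the viewpoint and the notation. Section 5 treats isotropic operators and Section 6 treats finite point groups. Auxiliary propositions and proofs are collected in the appendices.

## 2. Epistemological setting

In [1], data are known through the agents that transform them. We apply the same principle to the agents:

1. An agent is known through its responses to admissible data.
2. Only the persistence diagrams of these responses are recorded.
3. The record is *faithful* on a class of agents if close records imply close agents, uniformly over the class.

Uniformity is what allows a pruning threshold to be fixed before the operators are drawn.

## 3. Mathematical background

Let $C_0$ be the space of continuous real functions on $\mathbb R^2$ that vanish at infinity. We regard them as functions on $\mathbb S^2=\mathbb R^2\cup\{\infty\}$, so that $\min f\le0\le\max f$. We write $B(x,r)$ for closed discs. The letter $C$ denotes absolute constants that may change from line to line.

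### 3.1 Persistent homology

Let $\mathrm{Dgm}_k(f)$ be the sublevel set diagram of $f$ on $\mathbb S^2$ in degree $k$, over a field, and let $d_{\mathrm{match}}$ be the bottleneck distance. We use three standard facts.

* **Stability** [11, 12]: $d_{\mathrm{match}}(\mathrm{Dgm}_kf,\mathrm{Dgm}_kf')\le\|f-f'\|_\infty$.
* **Essential classes:** the only infinite point in degree 0 is $(\min f,\infty)$. The diagram in degree 2 consists of $(\max f,\infty)$.
* **Duality** [13]: $(b,d)\mapsto(-d,-b)$ maps $\mathrm{Dgm}_1(f)$ bijectively onto the finite part of $\mathrm{Dgm}_0(-f)$. This extends from Morse functions to continuous ones by stability.

## 4. Mathematical model

### 4.1 Data representation

Fix $L\in(0,\infty]$. The set $\Phi$ of admissible images consists of the $L$-Lipschitz functions $\varphi\in C_0$ with $|\varphi|\le1$. For $L=\infty$ it is the unit ball of $C_0$. No constant below depends on $L$. As for the convolution operators in [1, §7.2], the domain is the whole plane, so $\Phi$ is not compact.

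A *test function* is a smooth, compactly supported $\varphi$ with $|\varphi|\le1$. Every test function belongs to $\Phi$ after a large enough dilation.

### 4.2 Transformations and operators

Let $H$ be a closed subgroup of $O(2)$ and let $G=\mathbb R^2\rtimes H$. Either $H$ is finite or it contains $SO(2)$.

For finite signed measures on $\mathbb R^2$, $\|\cdot\|$ is the total variation norm. Products and powers are convolutions, $1=\delta_0$, and $K\varphi=K*\varphi$. Let $\mathcal K_H$ be the set of $H$-invariant measures with $\|K\|\le1$.

Each $K\in\mathcal K_H$ defines a GENEO, that is, a non-expansive map $\Phi\to\Phi$ commuting with $G$. By the Riesz theorem, every linear non-expansive $G$-equivariant operator on $C_0$ has this form. For $H\supseteq SO(2)$ we write $\mathcal K_{\mathrm{rad}}$. This set contains all the isometry equivariant operators used in the experiments of [1].

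### 4.3 Pseudo-metrics on operators

Set $\|K\|_\Phi=\sup_{\varphi\in\Phi}K\varphi(0)=\sup_{\varphi\in\Phi}\|K\varphi\|_\infty$. This norm is invariant under isometries, and
$$\|K\|_\Phi\le\|K\|,\qquad \|MK\|_\Phi\le\|M\|\,\|K\|_\Phi .$$

**Definition 4.1.** For $K,K'\in\mathcal K_H$, with all suprema taken over $\varphi\in\Phi$, let
$$
\begin{aligned}
D(K,K')&=\|K-K'\|_\Phi,\\
D_{\mathrm{nat}}(K,K')&=\sup\,\inf_{g\in G}\|K\varphi-(K'\varphi)\circ g\|_\infty,\\
\Delta_k(K,K')&=\sup\, d_{\mathrm{match}}\big(\mathrm{Dgm}_k(K\varphi),\mathrm{Dgm}_k(K'\varphi)\big),\\
P(K,K')&=\sup\,|\max K\varphi-\max K'\varphi|.
\end{aligned}
$$

The first three are $D_{\mathrm{GENEO}}$, $D_{\mathrm{GENEO,H}}$ and $\Delta_{\mathrm{GENEO}}$ in [1]. The last compares operators through global max pooling, and equals $\Delta_2$.

**Proposition 4.2.** *We have $\frac12P\le\Delta_1\le\Delta_0\le D_{\mathrm{nat}}\le D$ and $P\le\Delta_0\le1$.*

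This statement and those of the next two sections are proved in Appendix B, unless a proof is given on the spot.

## 5. On the faithfulness of persistence for isotropic operators

### 5.1 An inverse stability theorem

Isotropy enters through the following estimate, which needs no moment or density assumption.

**Theorem 5.1.** *For every radial probability measure $\mu$ on $\mathbb R^2$ and every $n\ge0$,*
$$\|\mu^{n+1}-\mu^n\|\le \frac{C}{n+1}.$$

**Theorem 5.2.** *On $\mathcal K_{\mathrm{rad}}$, for $k=0,1,2$,*
$$\Delta_k\le D\le C\,\Delta_k\log\frac e{\Delta_k},$$
*where the right-hand side is $0$ if $\Delta_k=0$.*

The logarithm cannot be avoided in degree 2.

**Proposition 5.3.** *There are $c>0$ and pairs of radial probability measures, with $P>0$ arbitrarily small, such that $D\ge cP\log(e/P)$.*

### 5.2 Persistence measures lengths exactly

By Theorem 5.2, $\Delta_k$ and $D$ have the same continuous paths in $\mathcal K_{\mathrm{rad}}$. The length of a path is the supremum, over all partitions, of the sum of consecutive distances.

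**Theorem 5.4.** *For $k=0,1$, every continuous path in $\mathcal K_{\mathrm{rad}}$ has the same length with respect to $\Delta_k$ and $D$. Since $\mathcal K_{\mathrm{rad}}$ is convex, $D$ is therefore the length metric induced by $\Delta_k$.*

### 5.3 A remark on the use of linearity

Theorem 5.2 fails for nonlinear GENEOs. Let $\gamma$ be the standard Gaussian measure. Put $u_0=\gamma\varphi$ and
$$u_t(x)=\sup_y\big(u_0(y)-|x-y|^2/2t\big).$$
Each map $\varphi\mapsto u_t$ is an isometry equivariant GENEO. The Hessians of $u_0$ are bounded uniformly in $\varphi$. So, on a time interval independent of $\varphi$, this Hopf–Lax formula gives a smooth solution of $\partial_tu=\frac12|\nabla u|^2$.

Such a solution is constant along the flow of $-\frac12\nabla u$. Hence $u_t$ and $u_0$ have the same diagrams for every $\varphi$, although $u_t>u_0$ wherever $\nabla u_0\neq0$.

## 6. Beyond isotropy: finite point groups

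### 6.1 Functions with many separated scales

We first give a criterion for two functions to have close diagrams. Both are averages of layers at very different scales, and each layer consists of small spikes that recur with nearly the same heights.

**Proposition 6.1.** *Let $m\ge2$, $\eta=1/m$, $r_0=1$, and $0<r_j\le R_j\le r_{j-1}^2/1000$ for $1\le j\le m$. Let $f_j,f_j'\in C_0$, and assume that each $v\in\{f_j,f_j'\}$ satisfies:*

*(a) $|v|\le1$, and $|v(x)-v(y)|\le\eta$ whenever $|x-y|\le r_j$;*

*(b) every path in $\mathbb R^2$ of diameter at least $R_j$ contains a point where $|v|\le\eta$;*

*(c) if $f_j$ or $f'_j$ takes the value $c$ on $B(y,10)$, then $B(y,R_j)$ contains a point where $|v-c|\le\eta$.*

*Then the degree 0 diagrams of $\eta\sum f_j$ and $\eta\sum f'_j$ are at bottleneck distance at most $32\eta$.*

### 6.2 Distant operators with close diagrams

Suitable convolutions force these hypotheses on every input.

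**Theorem 6.2.** *For every finite $H\le O(2)$ and every $\varepsilon>0$, there are $K,K'\in\mathcal K_H$ with bounded, compactly supported densities such that*
$$\Delta_k(K,K')\le\varepsilon\quad(k=0,1,2),\qquad D_{\mathrm{nat}}(K,K')\ge1-\varepsilon,\qquad D(K,K')\ge2-\varepsilon .$$

Theorems 5.2 and 6.2, together with Proposition 4.2, give the following dichotomy.

**Corollary 6.3.** *For a closed subgroup $H\le O(2)$ and $k\in\{0,1,2\}$, the following are equivalent.*

1. *For every $\varepsilon>0$ there is $\delta>0$ such that $\Delta_k\le\delta$ implies $D_{\mathrm{nat}}\le\varepsilon$ on $\mathcal K_H$.*
2. *$D\le C\Delta_k\log(e/\Delta_k)$ on $\mathcal K_H$.*
3. *$H$ contains $SO(2)$.*

## 7. Discussion and conclusions

The isotropic operators chosen in [1] belong to a class on which topological pruning is sound. If an operator has nearly the same diagrams as another, it can be replaced by it with a small uniform error. Equivariance under a finite rotation group, however large, gives no such guarantee.

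Our results have three limits. First, we have not decided whether the logarithm in Theorem 5.2 is needed in degrees 0 and 1. Second, $\Delta_k$ involves all admissible images, whereas a finite sample only bounds it from below. Third, the kernels in Theorem 6.2 span a very large range of scales, so that theorem does not describe small pixel filters.

## Appendix A. Additional propositions

**Proposition A.1.** *Let $K,K'\in\mathcal K_{\mathrm{rad}}$ and $P=P(K,K')$. There are radial probability measures $\mu,\nu$ with $\|K'-\mu K\|_\Phi\le3P$ and $\|K-\nu K'\|_\Phi\le3P$.*

*Proof.* Let $\mu$ range over the positive measures of mass at most 1, which form a weak\* compact convex set. The expression $K'\varphi(0)-\mu K\varphi(0)$ is affine and continuous in each of $\mu$ and $\varphi$. Its minimum in $\mu$ is $K'\varphi(0)-\max K\varphi\le P$. The minimax theorem [14] gives a single $\mu$ with $\|K'-\mu K\|_\Phi\le P$. Averaging over rotations makes $\mu$ radial. We obtain $\nu$ in the same way.

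Now $\|K-\nu\mu K\|_\Phi\le2P$, so $(1-\|\mu\|\|\nu\|)\|K\|_\Phi\le2P$, and likewise for $K'$. Placing the missing mass of $\mu$ and $\nu$ at the origin therefore adds at most $2P$ to each error. ∎

Let $\sigma_r$ be the uniform probability measure on the circle $|x|=r$, with $\sigma_0=1$. An *$s$-block* is a finite product $\prod\sigma_{r_j}$ with $\sum r_j^2\ge s^2$.

**Proposition A.2.** *If $s>0$ and $p$ is a product of eighteen $s$-blocks, then $\|(\sigma_r-1)p\|\le Cr^2/s^2$ for all $r\ge0$.*

*Proof.* By scaling, let $s=1$.

*Two circles.* For $R\ge\rho>0$, the density of $\sigma_R\sigma_\rho$ is
$$\frac{\mathbf 1_{|u|<1}}{2\pi^2R\rho\sqrt{1-u^2}},\qquad u=\frac{|x|^2-R^2-\rho^2}{2R\rho}.$$
Truncate it at height $T/(2\pi^2R\rho)$, where $T\ge1$. Since $u$ is distributed as the cosine of a uniform angle, the mass removed is at most $\frac2\pi\arcsin\frac1T\le\frac1T$.

Each superlevel set of the truncated density has perimeter at most $16\pi R$. Translation by $h$ therefore changes that density by at most $3T|h|/\rho$ in $L^1$. For $0<|h|\le\rho$ take $T=\sqrt{\rho/|h|}$, which gives a total change of at most $5\sqrt{|h|/\rho}$. Using the trivial bound 2 when $|h|>\rho$, we get, for all $h$,
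$$\|(\delta_h-1)\sigma_R\sigma_\rho\|\le5(|h|/\rho)^{1/4}.\tag{1}$$

*Two blocks.* The Bessel function satisfies $J_0(t)=1-t^2/4+O(t^4)$ near $0$, $|J_0(t)|<1$ for $t>0$, and $J_0(t)=O(t^{-1/2})$ at infinity. Thus $|J_0(t)|\le(1+ct^2)^{-1/4}$ for some $c>0$. Multiplying these bounds, a block $\alpha$ satisfies $|\hat\alpha(\xi)|\le(1+c|\xi|^2)^{-1/4}$.

If $Z$ has law $\alpha$ and $Y$ is a standard Gaussian vector, then
$$\Pr(|Z|\le t)\le e^{1/2}\,\mathbb E\,e^{-|Z|^2/2t^2}=e^{1/2}\,\mathbb E\,\hat\alpha(Y/t)\le C\sqrt t.$$
Hence $\mathbb E|Z|^{-1/4}\le C$. A product of two blocks equals $\mathbb E\,\sigma_{|Z|}\sigma_{|Z'|}$ for independent vectors of this kind. By (1), we can write $p=p_1\cdots p_9$ with
$$\|(\delta_h-1)p_i\|\le C|h|^{1/4}.$$

*Nine pairs.* For a function $\chi$, write $\chi_l=4^l\chi(2^l\cdot)$. Take a Schwartz function $\chi$ whose Fourier transform is compactly supported and equal to 1 near $0$. Put $\theta=\chi-\chi_{-1}$. Take a Schwartz function $\kappa$ of integral zero with $\hat\kappa=1$ on the support of $\hat\theta$. Then
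$$\theta_lp=\theta_l\prod_{i=1}^9(\kappa_lp_i),\qquad\|\kappa_lp_i\|\le\int|\kappa_l(h)|\,\|(\delta_h-1)p_i\|\,dh\le C2^{-l/4}.$$
Since $\sigma_r$ is centred, Taylor's formula gives $\|(\sigma_r-1)\chi\|\le Cr^2$ and $\|(\sigma_r-1)\theta_l\|\le Cr^24^l$. Finally, $p=\chi p+\sum_{l\ge1}\theta_lp$ weakly, so
$$\|(\sigma_r-1)p\|\le Cr^2\sum_{l\ge0}4^l2^{-9l/4}\le Cr^2.\qquad∎$$

For a finitely supported probability measure $A$, let $n_A(t)$ be the number of its atoms of mass greater than $t$. Note that $\int_0^\infty n_A=1$.

**Proposition A.3.** *Let $H$ be finite, $N\ge1$ and $\varepsilon>0$. There is a finitely supported $H$-invariant probability measure $\mu$ such that $A=\frac1N\sum_{l<N}\mu^{2l}$ and $A'=\mu A$ satisfy*
$$\|A-\mu A'\|\le2/N,\qquad\int_0^\infty|n_A-n_{A'}|>2-\varepsilon .$$

*Proof.* The first inequality holds for any $\mu$, by telescoping.

Let $w=(1,0)$, and let $\tau$ be a real number transcendental over the field generated by the matrix entries of $H$. Put
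$$\mu=\frac1{M|H|}\sum_{a=1}^M\sum_{h\in H}\delta_{\tau^ahw}.$$
For $0\le q<2N$, let $X_q$ be the set of sums of $q$ atoms with distinct indices $a$. Then $\mu^q(X_q)\ge1-q^2/M$.

For $x\in X_q$ we have $\mu^q(\{x\})\ge(M|H|)^{-q}$. By transcendence, any walk ending at $x$ must use each of its $q$ indices. So $\mu^l(\{x\})\le(2N/M)^q$ for all $l<2N$. It follows that the atoms of $A$ on $X_q$ for even $q$, and those of $A'$ for odd $q$, have masses in $[b^{-1}M^{-q},\,bM^{-q}]$. Here $b$ depends only on $N$ and $H$.

Let $I$ be the union of the intervals $(M^{-q-1/2},M^{-q+1/2})$ over even $q$, and $I'$ the union over odd $q$. For $M>b^2$,
$$\int_In_A=\sum_x\big|I\cap(0,A(\{x\}))\big|\ge(1-bM^{-1/2})(1-4N^2/M).$$
The same bound holds for $\int_{I'}n_{A'}$. As $I$ and $I'$ are disjoint, it suffices to take $M$ large. ∎

**Proposition A.4.** *Let $K,K'\in L^1$ be supported in $B(0,R)$. Assume that $\|K\|=1$ and that $\|K-K'(\cdot+t)\|\ge1$ for all $t$. For each $\theta\in(0,1)$ there is a test function $\varphi$ such that $\|K\varphi-(K'\varphi)\circ g\|_\infty\ge\theta$ for every isometry $g$.*

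*Proof.* For each $t$, some test function $\psi$ satisfies $K\psi(0)-K'\psi(t)>\theta$, and this inequality is open in $t$. By compactness there are $\delta>0$ and finitely many test functions $\psi_a$ such that, for each $|t|\le3R$, one of them satisfies the inequality throughout $B(t,\delta)$.

Let $\varphi_0=\sum_a\psi_a(\cdot-x_a)$. Choose the $x_a$ so far apart that the supports are disjoint, and that on $B(x_a,3R+\delta)$ only the $a$-th term contributes to $K\varphi_0$ and $K'\varphi_0$.

Choose a test function $\chi$ supported in $B(0,2R)$ with $K\chi(0)>\theta$. Choose a triangle $w_1w_2w_3$ with $0$ in its interior, such that the six distances between $0,w_1,w_2,w_3$ are distinct. For large $\lambda$, set
$$\varphi=\varphi_0+\sum_{i=1}^3\chi(\cdot-\lambda w_i).$$

Suppose that $g$ violates the conclusion. Then $K'\varphi(g(\lambda w_i))\ne0$, so $g(\lambda w_i)$ lies within a distance independent of $\lambda$ from one of $0,\lambda w_1,\lambda w_2,\lambda w_3$. As $g$ preserves distances, for large $\lambda$ that point must be $\lambda w_i$. Thus $|g(\lambda w_i)-\lambda w_i|\le3R$.

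The affine map $g-\mathrm{id}$ therefore has linear part $O(1/\lambda)$, and its value $t$ at $0$ satisfies $|t|\le3R$. For large $\lambda$, independently of $g$, we get $g(x_a)-x_a\in B(t,\delta)$ for all $a$. Then $K\varphi(x_a)-K'\varphi(g(x_a))>\theta$ for some $a$, a contradiction. ∎

## Appendix B. Proofs

### Proof of Proposition 4.2

Since $\Phi=-\Phi$, duality shows that $\Delta_1$ compares the finite parts of the degree 0 diagrams, while $P$ compares their infinite points. So $\Delta_0=\max(P,\Delta_1)$. Both terms are at most 1, because outputs take values in $[-1,1]$ and vanish at $\infty$. Stability and invariance under homeomorphisms give $\Delta_0\le D_{\mathrm{nat}}\le D$.

Suppose that $a=\min K\varphi<a'=\min K'\varphi$. We claim that
$$\Delta_1(K,K')\ge\min(a'-a,\ |a|/2).\tag{2}$$
By density we may take $\varphi$ compactly supported. Then $\varphi_z=\varphi+\varphi(\cdot-z)\in\Phi$ for large $|z|$.

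As $|z|\to\infty$, the function $K\varphi_z$ equals $a+o(1)$ at two points separated by a circle on which it is $o(1)$. Its degree 0 diagram thus has a finite point $(b,d)$ with $b\le a+o(1)$ and $d\ge-o(1)$. All births for $K'\varphi_z$ are at least $a'-o(1)$. This proves (2). Since $a'\le0$, it follows that $P\le2\Delta_1$. ∎

### Proof of Theorem 5.1

Write $\mu=\mathbb E\,\sigma_r$ for a random radius $r$, and take independent copies $r_1,\dots,r_{n+1}$. Then
$$(n+1)(\mu^{n+1}-\mu^n)=\mathbb E\sum_i(\sigma_{r_i}-1)\prod_{j\ne i}\sigma_{r_j}.$$
We bound the norm of the sum for arbitrary radii. Order them decreasingly, extend the list by zeros, and put $s^2=\frac1{19}\sum_{j>19}r_j^2$.

The first 19 terms contribute at most 38. If $s=0$, the other terms vanish, so assume $s>0$. For $1\le a\le19$ and $l\ge0$, the number $r_{a+19l}^2$ is at least the mean of $r_j^2$ over $19(l+1)<j\le19(l+2)$. Hence each residue class of indices modulo 19 yields an $s$-block.

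Removing the index $i$ leaves eighteen of these blocks intact. By Proposition A.2, the terms with $i>19$ contribute at most $C\sum_{i>19}r_i^2/s^2=19C$. ∎

### Proof of Theorem 5.2

Take $\mu,\nu$ from Proposition A.1 and put $E=K-\mu\nu K$. Then $\|E\|_\Phi\le6P$. For every $N\ge1$,
$$(1-\mu)K=\sum_{n<N}(\mu^n-\mu^{n+1})\nu^nE+(\mu^N-\mu^{N+1})\nu^NK .$$
Theorem 5.1 gives
$$D\le3P+\|(1-\mu)K\|_\Phi\le CP(1+\log N)+C/N .$$
Take $N=\lceil1/P\rceil$, or let $N\to\infty$ if $P=0$. This yields $D\le CP\log(e/P)$.

The function $t\log(e/t)$ is increasing on $[0,1]$, and $P\le2\Delta_k$. So $P\log(e/P)\le2\Delta_k\log(e/\Delta_k)$. The inequality $\Delta_k\le D$ is part of Proposition 4.2. ∎

### Proof of Proposition 5.3

Let $T$ be a large multiple of $\pi$, and set $\varepsilon=e^{-T}/10$ and $t_j=jT/n$. Let $\gamma_0=\delta_0$. For $1\le j\le n$, let $\gamma_j$ be the centred Gaussian measure with covariance $\lambda^j\,\mathrm{Id}$. For $F\in C^1[0,T]$ define
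$$[F]=F(0)\gamma_0+\sum_{j=1}^n\big(F(t_j)-F(t_{j-1})\big)\gamma_j.$$

As $\lambda\to\infty$, the $\gamma_j$ become asymptotically mutually singular, and $\|\gamma_i\gamma_j-\gamma_j\|\to0$ for $i<j$. In a product $[F][\tilde F]$, the terms with $i=j\ge1$ have total norm $O(1/n)$. Letting first $\lambda$ and then $n$ tend to infinity, we obtain
$$\big\|[F][\tilde F]-[F\tilde F]\big\|\to0,\qquad\big\|[F]\big\|\to|F(0)|+\int_0^T|\dot F|,$$
where $F\tilde F$ is the pointwise product.

Take $F_1=10\varepsilon e^t$ and $F_2=F_1+\varepsilon\sin t$. Then $K=[F_1]$ and $K'=[F_2]$ are probability measures. Differentiation shows that $(F_2-2\varepsilon)/F_1$ and $(F_1-2\varepsilon)/F_2$ are increasing, with values in $[0,1]$. Their brackets are thus positive measures $\mu,\nu$ of mass at most 1. For suitable $n$ and $\lambda$,
$$\|K'-\mu K\|\le3\varepsilon,\qquad\|K-\nu K'\|\le3\varepsilon,\qquad\|K-K'\|>T\varepsilon/\pi .$$

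These bounds are invariant under dilation. The first two give $P\le3\varepsilon$. After a large dilation, the third gives $D>T\varepsilon/\pi$. Since $T=\log\frac1{10\varepsilon}$, and $P>0$ by Theorem 5.2, the claim follows. ∎

### Proof of Theorem 5.4

Let $(K_t)_{0\le t\le1}$ be a continuous path. It suffices to bound $D(K_0,K_1)$ by its $\Delta_1$-length, since this can be applied to every subpath and $\Delta_1\le\Delta_0\le D$. We may assume that $K_t\ne0$ for all $t$. Otherwise we use the parts of the path before its first zero and after its last zero, together with continuity and the triangle inequality.

Let $\Phi^*$ be the set of smooth radial elements of $\Phi$ whose derivatives of each order are bounded. Rotational averaging and Gaussian smoothing show that $\|K\|_\Phi=\sup_{\varphi\in\Phi^*}K\varphi(0)$ for radial $K$. Fix $\varphi\in\Phi^*$ and $\varepsilon>0$. We prove that, for every $t_0$ and all $t$ near $t_0$,
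$$|K_t\varphi(0)-K_{t_0}\varphi(0)|\le(1+\varepsilon)\,\Delta_1(K_t,K_{t_0}).\tag{3}$$
By compactness, there is then a partition of $[0,1]$ whose consecutive points satisfy (3). Summing, taking the supremum over $\varphi$ and letting $\varepsilon\to0$ completes the proof.

*Regular inputs.* Put $K=K_{t_0}$. Call $\psi\in\Phi^*$ *regular* if $f=K\psi$ satisfies $f(0)\ne0$, has a nondegenerate critical point at $0$, and has no other critical point at that level. Since $f$ is radial, after a change of sign the origin is a local minimum.

The functions $f_t=K_t\psi$ vary continuously in the uniform norm and have uniformly bounded third derivatives. So they vary continuously in $C^2$. Hence there is $\delta\in(0,|f(0)|/4)$ such that, for $t$ near $t_0$, the origin is the only critical point of $f_t$ with value within $3\delta$ of $f(0)$, and it is a nondegenerate minimum.

By Morse theory, $\mathrm{Dgm}_0(f_t)$ has exactly one birth in that window, namely $f_t(0)$, and no death. If the origin is not a global minimum of $f$, it gives a finite point of $\mathrm{Dgm}_0(f)$. Matching this point costs at least $\min(|f_t(0)-f(0)|,\delta)$. If the origin is a global minimum, then $\min f_t=f_t(0)$, and (2) gives the same lower bound for $\Delta_1$. In both cases, for $t$ near $t_0$,
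$$|f_t(0)-f(0)|\le\Delta_1(K_t,K).$$

*General inputs.* Let $\gamma\in\Phi^*$ be a small positive multiple of $e^{-|x|^2}$. Put $\chi=K\gamma\in\Phi^*$ and $w=K\chi$. The Fourier transform $\hat K^2\hat\gamma$ of $w$ is continuous, nonnegative and not identically zero. So $w$ has a positive, strict, nondegenerate global maximum at $0$.

Suppose that $x\ne0$ is a critical point of $K\varphi+sw$ at the same level as the origin. Then $s$ is a critical value of
$$\frac{K\varphi-K\varphi(0)}{w(0)-w}\quad\text{on }\mathbb R^2\setminus\{0\}.$$
Each of the other two regularity conditions fails for just one $s$. By Sard's theorem, there is $s\in(0,\varepsilon)$ for which both $\psi_\pm=(\varphi\pm s\chi)/(1+s)$ are regular. Since $\varphi=\frac{1+s}2(\psi_++\psi_-)$, inequality (3) follows. ∎

### Proof of Proposition 6.1

Set $R_{m+1}=0$, and note that $\sum_{i>j}R_i\le2R_{j+1}\le r_j$. For $0\le j\le m$, put $p_j=\eta\sum_{i\le j}f_i$. By (a), the values of $p_j$ at points at distance at most $r_j$ differ by at most $\eta$.

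Choose a Morse function $u$ on $\mathbb S^2$ with $|u-p_m|\le\eta$, with distinct critical values, and with $\infty$ not critical. For a local minimum $x$, let $d(x)$ be the level at which its sublevel component first contains a lower point, with $d(x)=\infty$ for the global minimum. Put $\ell(x)=d(x)-u(x)$. The points $(u(x),d(x))$ form $\mathrm{Dgm}_0(u)$.

Define $p_j',u',d',\ell'$ in the same way. Everything below also holds with the two families exchanged. Let
$$\alpha_i(x)=\max\Big\{0,\,-\min_{B(x,5)}f_i,\,-\min_{B(x,5)}f'_i\Big\},\qquad T_j(x)=\eta\sum_{i>j}\alpha_i(x).$$
Then $T_m=0$, $0\le T_{j-1}-T_j\le\eta$, and
$$u\ge p_j-T_j(x)-\eta\quad\text{on }B(x,5).\tag{4}$$

We use three observations.

**(A) Prescribing values.** *Let $|y_0-x|\le4$. For $j<i\le j'$, let $c_i$ be either $0$ or a value of $f_i$ or $f_i'$ on $B(x,5)$. Then some $y\in B(y_0,2R_{j+1})$ satisfies $|f_i(y)-c_i|\le2\eta$ for all these $i$.*

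Indeed, treat the indices in increasing order. At stage $i$, use (b) or (c) to move by at most $R_i$ to a point where $|f_i-c_i|\le\eta$. The later moves have total length at most $r_i$, so they change $f_i$ by at most $\eta$.

**(B) Probing a path.** *If a path through $w$ has diameter at least $2R_{j+1}$, it contains a point $y$ with $|u(y)-p_j(w)|\le4\eta$.*

Start at $w$. At stage $i>j$, follow the path from the current point until it first reaches distance $R_i$ from it, and apply (b) to this subpath. As in (A), the final point $y$ satisfies $|y-w|\le r_j$ and $|f_i(y)|\le2\eta$ for all $i>j$.

Call $t$ *regular* if it is a regular value of $u$ different from $u(\infty)$. Then $\{u=t\}$ is a finite union of disjoint Jordan curves in the plane. Points in different components of its complement are separated by one of these curves.

**(C) Closed level curves.** *Let such a curve $\Gamma$ surround $z$, and let $i\ge0$ be the least index with $\operatorname{diam}\Gamma\ge2R_{i+1}$. Then $|t-p_i(z)|\le7\eta$. Hence, by (4), $t\le u(z)+T_i(x)+8\eta$ whenever $z\in B(x,5)$.*

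For $w\in\Gamma$, (B) gives $|t-p_i(w)|\le4\eta$. This suffices if $i=0$. If $i\ge1$, then $|w-z|<2R_i\le r_{i-1}$, so $|p_i(w)-p_i(z)|\le3\eta$.

**Step 1: persistent minima are isolated.** *Let $x$ be a local minimum with $|x-x_0|\le4$ and $\ell(x)>T_j(x_0)+8\eta$. Then $B(x,r_j)$ contains no lower point.*

Suppose that it contains a lower point $x'$. Choose a regular $t$ with
$$u(x)+T_j(x_0)+8\eta<t<d(x).$$
Some level curve $\Gamma$ separates $x$ from $x'$. It meets the segment $[x,x']$ at a point $w$ and surrounds one of the endpoints.

If $\operatorname{diam}\Gamma\ge2R_{j+1}$, then (B) and (4) give $t\le p_j(x)+5\eta\le u(x)+T_j(x_0)+6\eta$. Otherwise (C) applies with $i>j$ and gives $t\le u(x)+T_j(x_0)+8\eta$. Both conclusions contradict the choice of $t$.

**Step 2: death levels.** *If $d(x)<\infty$, then $|d(x)-p_i(x)|\le11\eta$ for some $i$. Hence $\ell(x)\le T_i(x)+12\eta$.*

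Take a regular $t\in(u(x),d(x))$. If a level curve surrounds $x$, use (C). Otherwise $x$ and $\infty$ lie in the same component of $\{u<t\}$, so $t\ge-\eta$. The global minimum $z$ lies in another component, and is therefore surrounded by a level curve. By (C), $t\le u(z)+T_0(z)+8\eta$.

Applying (A) with targets $-\alpha_l(z)$ gives $u(z)\le-T_0(z)+3\eta$. So $|t|\le11\eta$, which is the required bound with $i=0$. Now let $t\uparrow d(x)$.

**Step 3: each long bar has many partners.** Call $x$ *long* if $30\eta<\ell(x)<\infty$. Its *rank* is the least $j$ with $\ell(x)>T_j(x)+12\eta$. Let $i$ be as in Step 2, and put $T=T_j(x)$. Then $i<j$ and
$$T+12\eta<\ell(x)\le T+13\eta .$$
In particular $T>17\eta$ and $j<m$.

Apply (A) to the primed family, with targets $f_l(x)$ for $l\le i$ and $0$ for $i<l\le j$. We get $y\in B(x,2R_1)$ such that $c=p_j'(y)$ is within $2\eta$ of $p_i(x)$. Therefore
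$$|d(x)-c|\le13\eta,\qquad-26\eta\le u(x)-(c-T)\le\eta.\tag{5}$$

The disc $B(y,r_j/4)$ contains at least $(r_j/(40R_{j+1}))^2\ge625/r_j^2$ points $y_a$ of a square grid of spacing $10R_{j+1}$. The discs $B(y_a,4R_{j+1})$ are disjoint and lie in $B(y,r_j/2)$, where $|p_j'-c|\le\eta$.

By (A), with targets $-\alpha_l(x)$ for $l>j$, there is $z_a\in B(y_a,2R_{j+1})$ with $u'(z_a)\le c-T+4\eta$. By (B), the component of $z_a$ in $\{u'<c-5\eta\}$ lies in $B(z_a,2R_{j+1})$. Its lowest point $x_a$ is a local minimum of $u'$, and by (4),
$$-2\eta\le u'(x_a)-(c-T)\le4\eta,\qquad d'(x_a)\ge c-5\eta .$$

The $x_a$ are distinct, within $r_j$ of each other, and within distance 1 of $x$. By Step 1, all but the lowest of them satisfy $\ell'(x_a)\le T+8\eta$, and hence $d'(x_a)\le c+12\eta$. Call these the *partners* of $x$. By (5), their diagram points are within $30\eta$ of the diagram point of $x$.

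**Step 4: the matching.** Assign partners to the long minima of $u$ one at a time, in order of increasing rank. Suppose we have reached $x$, of rank $j$. Any partner of $x$ that is already taken was assigned to a minimum of rank at most $j$ in $B(x,2)$.

By Step 1, minima of rank $l$ are more than $r_l$ apart. So $B(x,2)$ contains at most $25/r_l^2$ of them. Since
$$\sum_{l\le j}25/r_l^2\le50/r_j^2<625/r_j^2-1,$$
a free partner exists.

Consider the bipartite graph that joins finite points of the two diagrams when their distance is at most $30\eta$. We have found a matching covering the long points of $u$. By symmetry, there is one covering the long points of $u'$. The Mendelsohn–Dulmage theorem [15] says that, in this situation, a single matching covers both sets. The remaining finite points are within $15\eta$ of the diagonal.

Finally, apply (A) with the values of the layers at a global minimum as targets. This gives $|\min u-\min u'|\le4\eta$. So the diagrams of $u$ and $u'$ are within $30\eta$, and stability adds at most $2\eta$. ∎

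### Proof of Theorem 6.2

Assume $\varepsilon<1$. Choose an integer $m\ge32/\varepsilon$ and put $\eta=1/m$. Take $\mu,A,A'$ from Proposition A.3 with $N=4m$, dilated so that their supports lie in $(-\frac14,\frac14)^2$. Choose $\beta\in(0,\frac14)$ so that the squares $x+[0,\beta)^2$ are disjoint as $x$ ranges over the atoms of $A+A'$.

**A filter with isolated responses.** Let $n>2000/(\eta^3\beta)$ be a power of 2. The Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{n-1}\in\{\pm1\}$ satisfy $|\sum\epsilon_az^a|\le\sqrt{2n}$ for $|z|=1$ [16].

Divide $[0,\beta)^2$ into $n^2$ equal squares. Let $S$ equal $\epsilon_a\epsilon_b/\beta^2$ on the square with index $(a,b)$, and $0$ outside $[0,\beta)^2$. With $\Lambda=4n/\beta$,
$$\|S\|=1,\qquad\|\hat S\|_\infty\le2/n,\qquad\|(\delta_t-1)S\|\le\Lambda|t| .$$

Write $h_*$ for push-forward by $h$. Let $v$ be an average of functions $(h_*S)\psi_h$, with $h\in H$ and $|\psi_h|\le1$. Then $|v|\le1$ and $v$ is $\Lambda$-Lipschitz. On $B(x,2)$, it depends only on the values of the $\psi_h$ in $B(x,3)$. Plancherel's theorem thus gives
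$$\int_{B(x,2)}v^2\le 36\pi/n^2<121/n^2.$$

Suppose that $|v|>\eta$ on a path of diameter at least 1. Take a subpath that starts at some $x$, stays in $B(x,1)$ and reaches its boundary. Its neighbourhood of radius $\eta/(2\Lambda)$ has area at least $\eta/\Lambda$, and $|v|\ge\eta/2$ there. The integral is then at least $\eta^3\beta/(16n)$, contrary to the choice of $n$. Therefore
$$\text{every path of diameter at least }1\text{ contains a point where }|v|\le\eta.\tag{6}$$

**Scales.** Let $\mathcal T$ be the set of vectors lying within $\eta/(4\Lambda)$ of each lattice $h\mathbb Z^2$, $h\in H$. The image of $\mathbb R^2$ in $\prod_h\mathbb R^2/h\mathbb Z^2$ is totally bounded, so finitely many translates of $\mathcal T$ cover the plane. Hence there is $\rho\ge1$ such that every disc of radius $\rho$ meets $\mathcal T$.

Successively choose reciprocals of integers $s_1,\dots,s_m$, so small that $r_j=s_j\eta/\Lambda$ and $R_j=\rho s_j$ satisfy the inequalities of Proposition 6.1.

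**The kernels.** Let $S_j,\mu_j,A_j,A_j'$ be the push-forwards of $S,\mu,A,A'$ under $x\mapsto s_jx$. Put $W=208m$, and let $U_j$ be the uniform probability measure on $s_j\mathbb Z^2\cap[0,W)^2$.

Choose vectors $a_j$ so that the $m|H|$ squares $h(a_j+[-1,W+1]^2)$ are disjoint. Widely spaced large multiples of a vector with trivial stabiliser will do. Define
$$E_j=\frac1{|H|}\sum_{h\in H}h_*(\delta_{a_j}U_jS_j),\qquad K=\eta\sum_{j=1}^mA_jE_j,\qquad K'=\eta\sum_{j=1}^mA'_jE_j .$$
Both kernels lie in $\mathcal K_H$ and have bounded, compactly supported densities.

**The diagrams are close.** Let $\varphi\in C_0$ with $|\varphi|\le1$. Put $f_j=A_jE_j\varphi$ and $f_j'=A'_jE_j\varphi$. Each $v\in\{f_j,f'_j\}$ is an average of functions $h_*(U_jS_j)\psi_h$ with $|\psi_h|\le1$. So it is $(\Lambda/s_j)$-Lipschitz, which gives (a). Rescaling (6) gives (b).

For $l\in s_j\mathbb Z^2$ we have $\|(\delta_l-1)U_j\|\le4|l|/W$. Let $t\in s_j\mathcal T$ with $|t|\le12$. Approximating $t$ in each lattice $s_jh\mathbb Z^2$ by a vector of length at most 13, we get
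$$\|v(\cdot+t)-v\|_\infty\le\eta/4+52/W=\eta/2.\tag{7}$$
We also have $f_j'=\mu_jf_j$ and $\|f_j-\mu_jf_j'\|_\infty\le\eta/2$, where $\mu_j$ is a probability measure supported in $B(0,s_j)$.

Let $c$ be the value of $f_j$ or $f_j'$ at a point $x\in B(y,10)$. By these two relations and the intermediate value theorem, some $x_1\in B(x,s_j)$ satisfies $|v(x_1)-c|\le\eta/2$. Choose $t\in s_j\mathcal T$ with $x_1+t\in B(y,R_j)$. Then $|t|\le12$, and (7) proves (c).

Propositions 6.1 and 4.2 now give $\Delta_k(K,K')\le32\eta\le\varepsilon$ for $k=0,1,2$. We made no Lipschitz assumption on $\varphi$, so this bound survives any common dilation of $K$ and $K'$.

**The operators are distant.** Put $V=m|H|W^2\beta^2$. The copies of the $S_j$ that make up $K$ have disjoint supports. Those coming from an atom $x$ of $A$ cover a total area $V$, and $|K|=A(\{x\})/V$ on them. Thus $\|K\|=1$, and the set $\{|K|>t\}$ has area $Vn_A(Vt)$. The same holds for $K'$ and $A'$. For every isometry $g$, it follows that
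$$\|K-K'\circ g\|\ge\int_0^\infty V\,|n_A(Vt)-n_{A'}(Vt)|\,dt>2-\varepsilon .$$

In particular, some test function satisfies $\|K\varphi-K'\varphi\|_\infty>2-\varepsilon$. By Proposition A.4, another satisfies $\inf_g\|K\varphi-(K'\varphi)\circ g\|_\infty\ge1-\varepsilon$. Dilate the kernels and these two functions by a common factor, large enough for both functions to belong to $\Phi$. This gives the stated bounds on $D$ and $D_{\mathrm{nat}}$. ∎
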